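\documentclass[aps,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newcommand{\ii}{{\rm i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{Exact large deviations of the current in the Dyson gas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the current $J$ through the center of a harmonically trapped Dyson gas of $N$ particles, integrated over $T$ collision times, in the regime $1\ll T\ll N$. For every fixed inverse temperature $\beta>0$, we prove from the particle dynamics that $J/T$ obeys a large deviation principle with speed $\beta T^2$, and we compute the scaled cumulant generating function for all values of its argument. For a gas at equilibrium (annealed setting), it is expressed through complete elliptic integrals. For a deterministic initial state with locally uniform density and no net force (quenched setting), it is expressed through a divisor series. The rate function grows as $\frac14 j^2\log|j|$ in the first case and as $\frac1{12}|j|^3$ in the second.
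\end{abstract}
\maketitle

\section{Introduction}

The Dyson gas \cite{Dyson62} consists of Brownian particles on a line that repel each other through a logarithmic potential. The repulsion makes transport very slow. At inverse temperature $\beta=2$, Spohn \cite{Spohn87} found that the variance of the integrated current grows as the logarithm of time, and Osada and Suzuki \cite{OS26} recently proved the corresponding central limit theorem. These results describe typical fluctuations. Rare ones are the subject of the macroscopic fluctuation theory (MFT) \cite{MFT15}, which has produced exact current statistics for several short-range gases \cite{DG09,MMS22}.

Dandekar, Krapivsky and Mallick \cite{DKM} carried the MFT over to the Dyson gas. They argued that the current $J$ accumulated during $T$ collision times satisfies $\log\langle e^{\lambda\beta TJ}\rangle\simeq\beta T^2\mu(\lambda)$. For a gas at equilibrium (annealed setting), an ansatz treated perturbatively in $\lambda$ led them to the cumulant generating function (CGF)
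\begin{equation}
\label{DKM}
\mu(\lambda)\simeq\frac{\lambda^2}{\pi^2}\left(\log\frac{\pi^3}{|\lambda|}+\frac12\right).
\end{equation}
Their derivation is heuristic, and they left the CGF for a deterministic initial state (quenched setting) as an open problem.

Here we determine $\mu(\lambda)$ for every real $\lambda$, both at equilibrium and for flat deterministic initial states. We prove that it is the limit for the particle system, for each fixed $\beta>0$, whenever $1\ll T\ll N$, where $N$ is the number of particles. At small $\lambda$, the annealed formula confirms the logarithm in \eqref{DKM} and replaces the constant $\frac12$ by $\frac32+\log2$.

Several earlier results are close to this problem. The hydrodynamic action and its link with the complex Burgers equation are due to Matytsin \cite{Matytsin}. They were made rigorous on the scale of the whole gas, where the speed is $N^2$, in Refs.~\cite{CG01,GZ02,Guionnet04,GH21}. We take from these works the convexity of the action and the smoothing by the Poisson kernel. Their theorems do not cover our regime, in which a vanishing fraction of the gas takes part in the fluctuation. Large deviations of particle numbers at a single time were computed in Refs.~\cite{MNSV11,HV15}. Solving the Burgers equation on an algebraic curve is a familiar method for limit shapes and free fermions \cite{KO07,Abanov06,Pallister24}. Our task is to find the curves that belong to the current, to show that they give global minimizers, and to connect them with the particles.

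In Sec.~\ref{sec:def}, we define the model and state the main theorem. Section~\ref{sec:hydro} reduces it to a convex variational problem, which we solve in Sec.~\ref{sec:LD}. Section~\ref{sec:concl} contains concluding remarks. The analytic and probabilistic lemmas are proved in the appendices.

\section{Dyson gas}
\label{sec:def}

We use the dimensionless variables of Ref.~\cite{DKM}. For a gas with coupling $g$, diffusion coefficient $D$ and central density $\rho_0$, observed during a time $t_f$, put $\beta=g/D$ and $T=g\rho_0^2t_f$. Measure time in units of $t_f$ and length in units of $T/\rho_0$. The positions $x_1\le\dots\le x_N$ then satisfy
\begin{equation}
\label{SDE}
dx_i=\Big(\frac1T\sum_{k\ne i}\frac1{x_i-x_k}-\epsilon x_i\Big)dt+\sqrt{\frac2{\beta T}}\,dB_i,
\qquad \epsilon=\frac{\pi^2T}{2N},
\end{equation}
with independent standard Brownian motions $B_i$. For every $\beta>0$ and every initial state, there is a unique ordered strong solution, and $|x_i-x_k|^{-1}$ is locally integrable in time \cite{CL97}. This solution is a radial Dunkl process of Ornstein--Uhlenbeck type \cite{RV98,Demni09}. It is reversible with respect to the equilibrium density, which is proportional to
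\begin{equation}
\label{Gibbs}
\prod_{i<k}|x_i-x_k|^\beta\,e^{-\beta T\epsilon\sum_ix_i^2/2}.
\end{equation}
The integrated current and the Stieltjes transform are
\begin{equation}
J=\#\{i:x_i(1)>0\}-\#\{i:x_i(0)>0\},\qquad
G(z,t)=\frac1T\sum_i\frac1{x_i(t)-z},\quad \im z>0.
\end{equation}

Throughout, $\beta>0$ is fixed, $T\to\infty$ and $N/T\to\infty$. No upper bound on $N$ is required. In the \emph{annealed} setting, $x(0)$ has the law \eqref{Gibbs}. In the \emph{quenched} setting, $x(0)$ is deterministic and flat, by which we mean that
\begin{equation}
\label{flat}
G(z,0)\to\ii\pi\qquad\text{for every $z$ with }\im z>0.
\end{equation}
This condition expresses unit density and zero net force near the origin. It holds, for example, for the equally spaced state $x_i(0)=(i-\frac{N+1}2)/T$.

\begin{theorem}
\label{main}
Let $\beta>0$ be fixed, and let $T\to\infty$ and $N/T\to\infty$. In both settings, the limit
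\begin{equation}
\label{mu}
\mu(\lambda)=\lim\frac1{\beta T^2}\log\big\langle e^{\lambda\beta TJ}\big\rangle
\end{equation}
exists for all real $\lambda$, and $J/T$ satisfies a large deviation principle with speed $\beta T^2$ and rate function $\Phi(j)=\sup_\lambda[\lambda j-\mu(\lambda)]$. The functions $\mu$ and $\Phi$ are even, continuously differentiable and independent of $\beta$. For $\lambda>0$ and $j=\mu'(\lambda)$, they have the following parametric forms.

\emph{Annealed setting.} For $\rho\in(1,\infty)$, let $K,E$ and $K',E'$ be the complete elliptic integrals of the first and second kinds with moduli $k$ and $k'=\sqrt{1-k^2}$, where
\begin{equation}
\label{k}
k^2=\frac{(\rho-1)(3\rho-1)}{(\rho+1)(3\rho+1)}.
\end{equation}
Then
\begin{subequations}
\label{ann}
\begin{align}
\lambda&=\frac{\pi^2}8\sqrt{(\rho-1)(3\rho+1)}\,\big[4\rho K-(\rho+1)E\big],\label{ann-l}\\
j&=\frac{\pi}8\sqrt{(\rho-1)(3\rho+1)}\,\big[(3\rho-1)K'+(\rho+1)E'\big],\label{ann-j}\\
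\mu&=\frac{\lambda j}2+\frac{\pi^4}{128}(\rho^2-1)(3\rho^2-1).\label{ann-m}
\end{align}
\end{subequations}

\emph{Quenched setting.} Let $\sigma(n)$ be the sum of the divisors of $n$. For $\ell\in(0,\infty)$,
\begin{subequations}
\label{que}
\begin{align}
\lambda&=\lambda(\ell)=4\pi^3\Big(\sum_{n\ge1}n^2\sigma(n)e^{-2n\ell}\Big)^{1/2},\label{que-l}\\
j&=\frac1{\pi^2}\Big(\ell\lambda(\ell)+\int_\ell^\infty\lambda(\ell')\,d\ell'\Big),\label{que-j}\\
\mu&=\lambda j-4\pi^4\sum_{n\ge1}n\sigma(n)(1+2n\ell)e^{-2n\ell}.\label{que-m}
\end{align}
\end{subequations}
In each case, $\lambda$ and $j$ run monotonically over $(0,\infty)$.
\end{theorem}

\section{Continuous description of the Dyson gas}
\label{sec:hydro}

\subsection{The action}

We describe a history of the gas by a height function $h(x,t)$. Its density, flux and integrated current are
\begin{equation}
q=1-\partial_xh,\qquad m=\partial_th,\qquad j[h]=h(0,1)-h(0,0).
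\end{equation}
We call $h$ \emph{admissible} if it is continuous on $\R^2$, belongs to $W^{1,2}_{\rm loc}$ and has $q\ge0$. In the quenched setting, we also require $h=0$ for $t\le0$. We call $h$ \emph{regular} if, in addition, it is smooth, has $q>0$ and has compact support (inside $t>0$ in the quenched setting).

Matytsin's action, measured from the uniform state, is
\begin{equation}
\label{action}
S[h]=\iint_{\R^2}\mathcal L(q,m)\,dx\,dt,\qquad
\mathcal L(q,m)=\frac{m^2}{4q}+\frac{\pi^2}{12}(q-1)^2(q+2).
\end{equation}
At $q=0$, the ratio $m^2/q$ is zero if $m=0$ and infinite otherwise. The integral covers all times, so it includes the creation and the relaxation of the fluctuation. We define
\begin{equation}
\label{Phi}
\Phi(j)=\inf\{S[h]:\ h\text{ admissible},\ j[h]=j\},
\end{equation}
and will show that this is the function in Theorem~\ref{main}. It is convex because $\mathcal L$ is convex, and it is even by the symmetry $h(x,t)\mapsto-h(-x,t)$. The construction in Sec.~\ref{sec:LD} shows, without any probabilistic input, that $\Phi$ is finite. It is therefore continuous, and nondecreasing on $[0,\infty)$.

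The link with the particles is given by the following bounds, proved in Appendices~\ref{app:G} and \ref{app:LD}.

\begin{proposition}
\label{bounds}
Under the assumptions of Theorem~\ref{main}, the following hold in both settings.
\begin{enumerate}
\item[(i)] For $j>0$, $\ \limsup(\beta T^2)^{-1}\log\PP(|J|\ge jT)\le-\Phi(j)$.
\item[(ii)] For regular $h$ and $\delta>0$, $\ \liminf(\beta T^2)^{-1}\log\PP(|J/T-j[h]|<\delta)\ge-S[h]$.
\item[(iii)] For every $\Gamma>0$, there are $C,T_0$ such that $\PP(|J|\ge jT)\le e^{-\beta T^2(\Gamma j-C)}$ for all $j>0$ and $T\ge T_0$.
\end{enumerate}
\end{proposition}

\subsection{The complex Burgers equation}

In terms of $f=v+\ii\pi q$, with $m=qv$, the Euler--Lagrange equations of \eqref{action} read
\begin{equation}
\label{Burgers}
\partial_tf+\partial_x(f^2/2)=0.
\end{equation}
The constraint on the current acts at the \emph{source times} $t_*$. These are $t_*=0,1$ in the annealed setting and $t_*=1$ in the quenched setting, where we consider $f$ only for $t>0$. The optimal density vanishes in some regions, so \eqref{Burgers} alone does not establish optimality. We use the following criterion, proved in Appendix~\ref{app:opt}.

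\begin{lemma}
\label{criterion}
Let $h$ be admissible and let $f=v+\ii\pi q$, where $\partial_xh=1-q$ and $\partial_th=qv$. Assume the following.
\begin{enumerate}
\item[(a)] Away from the source times, $f$ is a continuous weak solution of \eqref{Burgers}.
\item[(b)] As $r=|x|+|t|\to\infty$, we have $f-\ii\pi=O(r^{-2})$ and $h=O(r^{-1})$. Everywhere,
\[
|f|\le C+C\sum_{t_*}\big(|x|^{1/2}+|t-t_*|^{1/3}\big)^{-1}.
\]
\item[(c)] The function $h(x,1)-x$ is constant on an interval $[-a,0]$. For almost every $x$,
\[
f(x,1^-)-f(x,1^+)=2\gamma(x),
\]
where $\gamma\ge0$ is supported in $[-a,0]$ and $\int\gamma\,dx=\lambda$.
\item[(d)] In the annealed setting, $f(-x,1-t)=f(x,t)$ and $h(-x,1-t)=-h(x,t)$.
\end{enumerate}
Then $S[h]<\infty$, and $h$ maximizes $\lambda j[h]-S[h]$ among admissible functions. Moreover, there are regular $h_n$ with $j[h_n]\to j[h]$ and $\limsup S[h_n]\le S[h]$.
\end{lemma}

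Condition (d) is the space-time reflection symmetry found in Ref.~\cite{DKM}. Condition (c) says that the force imposing the current is spread over an empty interval next to the origin.

\section{Large deviations of the current}
\label{sec:LD}

\subsection{Characteristics}

We label the complex characteristics of \eqref{Burgers} by points $p$ of a Riemann surface $\Sigma$. Each has a velocity $f(p)$ and a position $\xi(p)$ at time $1$. It passes through $(x,t)$ when
\begin{equation}
\label{F}
F(p):=\xi(p)+(t-1)f(p)-x=0.
\end{equation}
In the two constructions below, $\Sigma$ consists of an open cylinder $\Sigma_+$, its mirror image, and the circles along which they are glued, called ovals. There are two ovals $O_0,O_1$ in the annealed setting and one oval $O_1$ in the quenched setting. The functions $f,\xi$ are meromorphic, and real on the ovals. We shall check four properties.
\begin{enumerate}
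\item[(C1)] $\im f>0$ in $\Sigma_+$. The function $f$ has one simple pole $p_n$ on each oval $O_n$, and no other poles. It maps $O_n\setminus\{p_n\}$ diffeomorphically onto $\R$.
\item[(C2)] At a point $p_\infty$ in the closure of $\Sigma_+$, $\xi$ has a simple pole and $f-\ii\pi$ has a double zero.
\item[(C3)] $\xi$ has a double zero at $p_1$. On the rest of $O_1$, it is negative and takes each value at most twice, counted with multiplicity.
\item[(C4)] Away from the source times, $F$ has an odd number of zeros on each oval. Its total number of zeros is the number of ovals plus two. Both counts include multiplicity.
\end{enumerate}
By (C4), either $F$ has exactly one zero in $\Sigma_+$, or it has three zeros on one oval. We define $p(x,t)$ as the zero in $\Sigma_+$ in the first case. In the second case, we take the middle one of the three zeros, ordered by the value of $f$. The second case describes the vacuum. Appendix~\ref{app:root} proves the following.

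\begin{lemma}
\label{flow}
For each of the two constructions below, $f(x,t)=f(p(x,t))$ and an associated height function $h$ satisfy the assumptions of Lemma~\ref{criterion}, with
\begin{equation}
\label{periods}
\lambda=-\frac12\int_{O_1}\xi\,df,\qquad h(0,1)=\frac1\pi\im\int_{p_\infty}^{O_1}\xi\,df.
\end{equation}
Here $O_1$ is oriented by increasing $f$, and the second path runs through $\Sigma_+$ to any point of $O_1$.
\end{lemma}

\subsection{Annealed setting}

For $\rho>1$, put $s=\pi\sqrt{(\rho^2-1)/2}$ and
\begin{equation}
Q_0=f^2+\pi^2,\qquad Q_1=(f-s)^2+\pi^2\rho^2=f^2-2sf+3s^2+\pi^2.
\end{equation}
Let $\Sigma$ be the torus $Y^2=Q_0Q_1$, and let $\Sigma_+=\{\im f>0\}$. The ovals lie over real $f$, with $Y>0$ on $O_1$ and $Y<0$ on $O_0$. We set
\begin{equation}
\label{curve}
\xi=\frac f2-w,\qquad w=\frac{(f+s)Y}{2Q_0}.
\end{equation}
Expanding the square gives
\begin{equation}
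\label{w2}
w^2-\frac{f^2}4=\frac{(4s^3+2\pi^2s)f+s^2(3s^2+\pi^2)}{4Q_0}.
\end{equation}

Property (C1) is immediate, and (C2) holds at the branch point $f=\ii\pi$. By \eqref{w2}, $\xi$ has a double zero at $p_1$ and $\xi-f$ has a double zero at $p_0$.

On $O_1$, we have $w>f/2$. For $f\ge0$ this follows from \eqref{w2}, and for $-s\le f<0$ from $w\ge0$. For $f<-s$, the right side of \eqref{w2} is negative, so $|w|<|f|/2$. Next, $\xi$ has degree three, with simple poles at $f=\pm\ii\pi$ and at $p_0$. It takes every real value on $O_0$, hence at most twice on $O_1$. This proves (C3).

For $t\ne0,1$, the function $F$ has four simple poles, exactly one on each oval. A real function on a circle with one simple pole has an odd number of zeros, so (C4) follows. Finally, the involution $Y\mapsto-Y$ changes $F$ at $(x,t)$ into $-F$ at $(-x,1-t)$. This is the source of the symmetry (d).

By (d), $j=2h(0,1)$. With $w$ on the sheet that contains $O_1$, Eq.~\eqref{periods} becomes
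\begin{equation}
\label{ann-int}
\lambda=\frac12\int_{-\infty}^\infty\Big(w-\frac f2\Big)df,\qquad j=\frac2\pi\im\int_0^{\ii\pi}w\,df.
\end{equation}
Both integrals vanish as $s\to0$, by dominated convergence. To evaluate them, we differentiate at fixed $f$:
\begin{equation}
\partial_sw=\frac{Q_1+(f+s)(3s-f)}{2Y}=\frac{6s^2+\pi^2}{2Y}.
\end{equation}
Let $f_1=s+\ii\pi\rho$ be the upper root of $Q_1$, and put
\[
A=|f_1+\ii\pi|=\pi\sqrt{(\rho+1)(3\rho+1)/2}.
\]
The modulus \eqref{k} equals $|f_1-\ii\pi|/A$. We substitute
\[
e^{\ii\chi}\,\frac{f-\ii\pi}{f+\ii\pi}=k\,{\rm sn}^2(u,k),
\]
with the phase $\chi$ chosen to send $f_1$ to $k$. This identifies $\Sigma_+$ with the cylinder $|\im u|<K'/2$, $u$ modulo $2K$. It sends $p_\infty$ to $u=0$ and gives $df/Y=\pm2\,du/A$. Thus
\[
\int_{\R}\frac{df}Y=\frac{4K}A,\qquad \im\int_0^{\ii\pi}\frac{df}Y=\frac{K'}A.
\]
In terms of $\rho$, we obtain
\begin{equation}
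\label{ann-der}
\frac{d\lambda}{d\rho}=\pi^2c(\rho)K,\qquad\frac{dj}{d\rho}=\pi c(\rho)K',\qquad
c(\rho)=\frac{\rho(3\rho^2-2)}{(\rho+1)\sqrt{(\rho-1)(3\rho+1)}}.
\end{equation}

The expressions \eqref{ann-l} and \eqref{ann-j} vanish as $\rho\to1$ and have these derivatives. To check this, use $k'^2=8\rho/[(\rho+1)(3\rho+1)]$ and
\[
\frac{dK}{d\rho}=\omega\,(E-k'^2K),\qquad\frac{dE}{d\rho}=\omega k'^2(E-K),\qquad
\omega=\frac{3\rho^2-1}{2\rho(\rho-1)(3\rho-1)}.
\]
The pair $(K',K'-E')$ solves the same linear system as $(K,E)$, so one calculation gives both formulas. By \eqref{ann-der}, $\lambda$ and $j$ increase from $0$ to $\infty$.

\subsection{Quenched setting}

The initial condition now requires $\im f=\pi$ at $t=0$, while $\im f=0$ in the vacuum. We therefore use a quasi-periodic function. For $\ell>0$, define
\begin{equation}
\zeta(\theta)=2\pi\,\partial_\theta\log\sum_{n\in\mathbb Z}(-1)^ne^{-n^2\ell}\cos n\theta,\qquad
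\zeta_1(\theta)=\zeta(\theta+\ii\ell)+\ii\pi.
\end{equation}
We recall some classical properties \cite{WW}. Both functions are odd, $2\pi$-periodic and real on the real axis, and both change by $-2\pi\ii$ under $\theta\mapsto\theta+2\ii\ell$. Moreover,
\begin{equation}
\label{wp}
\zeta_1'=-2\pi\Big(\wp+\frac{E_2}{12}\Big),\qquad \wp'^2=4\wp^3-\frac{E_4}{12}\wp-\frac{E_6}{216}.
\end{equation}
Here $\wp$ is the Weierstrass function with periods $2\pi$ and $2\ii\ell$. The $E_{2n}$ are the normalized Eisenstein series in the variable $e^{-2\ell}$; in particular, $E_2=1-24\sum_n\sigma(n)e^{-2n\ell}$.

On $(0,\pi)$, the function $\wp(\theta+\ii\ell)$ has positive derivative and stays below the minimum of $\wp$ on $\R$. Since $\zeta'$ has zero mean, it has exactly two zeros $\pm\alpha$ in a real period, and they are simple. The maximum of $\zeta$ is $\zeta_*=\zeta(\alpha)$, with $0<\alpha<\pi$. It also follows that $\zeta_1'<0$ on the real axis.

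Let $\Sigma$ be the cylinder $|\im\theta|<\ell$, with $\theta$ taken modulo $2\pi$. Let $\Sigma_+$ be its upper half and $O_1$ its real circle. We set
\begin{equation}
\label{que-curve}
\xi=-\zeta_*-\zeta(\theta),\qquad f=\zeta_*-\zeta_1(\theta+\alpha),\qquad p_1=-\alpha,\quad p_\infty=\ii\ell.
\end{equation}
On the upper edge, $\im f=\im\xi=\pi$. Near $p_1$, we have $f\simeq-2\pi/(\theta+\alpha)$. The minimum principle then gives $\im f>0$ in $\Sigma_+$, and (C1) and (C3) follow from the preceding paragraph. Property (C2) follows from
\begin{equation}
\label{near}
f(\ii\ell+\delta)=\ii\pi+\zeta_*-\zeta(\alpha+\delta),\qquad
\xi(\ii\ell+\delta)=\ii\pi-\zeta_*-\zeta_1(\delta).
\end{equation}

To check (C4), let $t>0$. On the upper edge, $\im F=\pi t>0$, and $F\simeq-2\pi/\delta$ near $p_\infty$. Follow this edge from right to left, with a small indentation below $p_\infty$. The argument of $F$ gains $\pi$ on the straight part and $\pi$ on the indentation. By symmetry, the lower edge also contributes $2\pi$. For $t\ne1$, there is one simple pole inside, at $p_1$. Hence $F$ has three zeros, an odd number of which lie on $O_1$.

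The integrals \eqref{periods} follow from the identity
\begin{equation}
\label{Riccati}
(f-\xi-\zeta_*)\,\xi'+\pi\xi''=-\pi\zeta''(\alpha).
\end{equation}
Its left side is elliptic. It has no pole at $p_1$, where $\xi'=0$. At $p_\infty$, insert \eqref{near} and $\zeta_1(\delta)=2\pi/\delta-\pi E_2\delta/6+O(\delta^3)$. The singular terms cancel, and the constant term is $-\pi\zeta''(\alpha)$. Liouville's theorem proves \eqref{Riccati}.

Integrating \eqref{Riccati} over $O_1$ gives $\lambda=\frac12\int_{O_1}f\,d\xi=-\pi^2\zeta''(\alpha)$. Therefore
\[
(f-\ii\pi)\,d\xi=d\Big[\tfrac12(\xi+\zeta_*-\ii\pi)^2-\pi\xi'+\frac{\lambda\theta}\pi\Big].
\]
The imaginary part of the bracket is $\lambda\ell/\pi$ at $p_\infty$ and $-\pi\zeta_*$ at $p_1$. The product $(f-\ii\pi)\xi$ vanishes at both points. An integration by parts in \eqref{periods} thus yields
\begin{equation}
\label{jq}
j=h(0,1)=\zeta_*+\frac{\ell\lambda}{\pi^2}.
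\end{equation}
The heat equation for the theta series implies $\partial_\ell\zeta=\zeta''+\zeta\zeta'/\pi$. At the maximum, this gives $d\zeta_*/d\ell=-\lambda/\pi^2$. Since $\zeta_*\to0$ as $\ell\to\infty$, Eq.~\eqref{jq} is the same as \eqref{que-j}.

It remains to compute $\lambda$. At $\alpha+\ii\ell$, we have $\wp=-E_2/12$ and $\lambda=2\pi^3\wp'$. Ramanujan's identities \cite{Ramanujan} state that
\[
12\mathcal DE_2=E_2^2-E_4,\qquad 3\mathcal DE_4=E_2E_4-E_6,\qquad \mathcal D=-\tfrac12\partial_\ell.
\]
Together with \eqref{wp}, they give
\[
\wp'(\alpha+\ii\ell)^2=-\frac{E_2^3-3E_2E_4+2E_6}{432}=-\frac{\mathcal D^2E_2}6=4\sum_{n\ge1}n^2\sigma(n)e^{-2n\ell}.
\]
This is \eqref{que-l}. In particular, $\lambda$ is decreasing in $\ell$, and so is $j$, because $dj=\pi^{-2}\ell\,d\lambda$. Both vanish as $\ell\to\infty$. From $\sum_{n\le y}\sigma(n)\sim\pi^2y^2/12$, we get
\begin{equation}
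\label{small-l}
\lambda\sim\pi^4/\ell^2,\qquad j\sim2\pi^2/\ell\qquad(\ell\to0).
\end{equation}

\subsection{The cumulant generating function}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $\mu$ be the Legendre transform of \eqref{Phi}. It is convex and even, with $\mu(0)=0$. By Lemmas~\ref{criterion} and \ref{flow}, for each $\lambda>0$ the supremum defining $\mu(\lambda)$ is finite and is attained at the value $j(\lambda)$ computed above. This function is an increasing homeomorphism of $(0,\infty)$. Hence $\mu'=j$, and $\Phi=\lambda j-\mu$ is finite, with $\Phi'=\lambda$.

In the annealed setting, Eq.~\eqref{ann-der} and Legendre's relation $KE'+K'E-KK'=\pi/2$ give
\[
\frac d{d\rho}(2\mu-\lambda j)=j\frac{d\lambda}{d\rho}-\lambda\frac{dj}{d\rho}=\frac{\pi^4}{16}\rho(3\rho^2-2).
\]
Integration from $\rho=1$ gives \eqref{ann-m}. In the quenched setting, $d\Phi=\lambda\,dj=\ell\,d(\lambda^2)/(2\pi^2)$. Termwise integration from $\ell=\infty$ gives \eqref{que-m}.

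Proposition~\ref{bounds}(i) is the large deviation upper bound, because $\Phi$ is even and increasing in $|j|$. The lower bound follows from Proposition~\ref{bounds}(ii), applied to the regular approximations in Lemma~\ref{criterion}, to their reflections, and to $h=0$. By Proposition~\ref{bounds}(iii), Varadhan's lemma applies to every linear function of $J/T$. This proves \eqref{mu}.
\end{proof}

\subsection{Small and large currents}

We use the subscripts a and q for the two settings.

\begin{corollary}
As $\lambda\to0$,
\begin{equation}
\label{small}
\mu_{\rm a}=\frac{\lambda^2}{\pi^2}\Big(\log\frac{2\pi^3}{|\lambda|}+\frac32\Big)+O(\lambda^4),\qquad
\mu_{\rm q}=\frac{\lambda^2}{2\pi^2}\Big(\log\frac{4\pi^3}{|\lambda|}+\frac32\Big)+O(\lambda^4).
\end{equation}
As $|j|\to\infty$,
\begin{equation}
\label{large}
\Phi_{\rm a}(j)=\tfrac14j^2\log|j|+O(j^2),\qquad\Phi_{\rm q}(j)\sim\tfrac1{12}|j|^3.
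\end{equation}
\end{corollary}

\begin{proof}
We have $\mu_{\rm a}''=K'/(\pi K)$ and $\mu_{\rm q}''=\ell/\pi^2$. In the annealed setting, $\lambda=\frac12\pi^3k[1+O(k^2)]$ and $\pi K'/K=2\log(4/k)+O(k^2)$. In the quenched setting, $\ell=\log(4\pi^3/\lambda)+O(\lambda^2)$. Two integrations give \eqref{small}.

As $\rho\to\infty$, we have $j\sim\sqrt3\,\pi^2\rho^2/4$ and
\[
\Phi_{\rm a}''=\pi K/K'=\log(6\rho)+o(1)=\tfrac12\log j+O(1).
\]
By \eqref{small-l}, $\Phi_{\rm q}'\sim j^2/4$. Integration gives \eqref{large}.
\end{proof}

The ratio $\mu_{\rm q}/\mu_{\rm a}$ tends to $\frac12$ at the origin, consistently with the ratio of variances reported in Ref.~\cite{DKM}. The constant in $\mu_{\rm a}$ differs from that in \eqref{DKM}, and the profiles differ too. In the profile used there, one of two auxiliary components of the density vanishes next to the origin. In our minimizer, the full density vanishes.

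\section{Conclusions}
\label{sec:concl}

We have obtained the probability of a current of order $T$, to leading exponential order, for equilibrium and for flat deterministic initial states. In both settings, the fluid in the optimal history is parametrized by a cylinder. If its circumference is normalized to $2\pi$, its height is $\pi^2\mu''(\lambda)$. The generating function is analytic for $\lambda\ne0$, so there is no dynamical phase transition at nonzero current.

Since $\mu''$ diverges at the origin, Theorem~\ref{main} does not determine the cumulants of fixed order. These belong to the finer scale $\lambda=O(1/T)$. Two other questions remain outside our analysis: the regime $T\sim N$, where the edges of the gas matter, and the large deviations of a tagged particle at equilibrium, where the two sources sit at different positions.

\appendix

\section{The optimality criterion}
\label{app:opt}

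Here we prove Lemma~\ref{criterion}. In the quenched setting, we put $f=\ii\pi$ for $t<0$. The set $|x|^{1/2}+|t|^{1/3}<\delta$ has area $O(\delta^5)$. Hence (b) gives $f\in L^4_{\rm loc}$ and $S[h]<\infty$.

Let $\tilde h$ be admissible with finite action, and put $\psi=\tilde h-h$. We have $\tilde m^2/\tilde q\ge2v\tilde m-v^2\tilde q$, with equality at $(\tilde q,\tilde m)=(q,qv)$, also when $q=0$. Together with the convexity of the cubic term in $\mathcal L$, this gives
\begin{equation}
\label{tangent}
\mathcal L(\tilde q,\tilde m)\ge\mathcal L(q,m)+\mathbf a\cdot\nabla\psi,\qquad
\mathbf a=\re\Big(\frac{f^2+\pi^2}4,\ \frac f2\Big),\quad\nabla=(\partial_x,\partial_t).
\end{equation}

Let $\varphi$ be smooth with compact support (inside $t>0$ in the quenched setting). Integrate by parts away from the source times, and then approach these times. The bound $|f|\le C(1+|x|^{-1/2})$ allows dominated convergence, and (a), (c), (d) give
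\begin{equation}
\label{weak}
\iint\mathbf a\cdot\nabla\varphi=\int\gamma(x)\,[\varphi(x,1)-\varphi(-x,0)]\,dx.
\end{equation}
Since $\mathbf a\in L^2_{\rm loc}$, a small time shift and mollification extend \eqref{weak} to continuous, compactly supported $\varphi\in W^{1,2}$ (vanishing for $t\le0$ in the quenched setting).

Take $\varphi=\chi_R(\psi-c_R)$. Here $0\le\chi_R\le1$ is a cutoff equal to one for $r\le R$ and to zero for $r\ge2R$, with gradient $O(1/R)$. The constant $c_R$ is the mean of $\psi$ on $r\le2R$ in the annealed setting, and zero in the quenched setting. Because $(\tilde q-1)^2\le C\mathcal L$ and $\tilde m^2\le4\tilde q\mathcal L$, and likewise for $h$, we have $\iint_{r\le2R}|\nabla\psi|=O(R)$. Poincar\'e's inequality and $\mathbf a=O(r^{-2})$ then give
\[
\iint|\psi-c_R|\,|\mathbf a\cdot\nabla\chi_R|=O(1/R).
\]
Integrating \eqref{tangent} against $\chi_R$ and letting $R\to\infty$, we find
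\[
S[\tilde h]-S[h]\ge\int\gamma(x)\,[\psi(x,1)-\psi(-x,0)]\,dx.
\]
The function $\tilde h-x$ is nonincreasing in $x$, while $h(x,1)-x$ is constant on $[-a,0]$. So $\psi(x,1)\ge\psi(0,1)$ on this interval. Similarly, $\psi(-x,0)\le\psi(0,0)$ there, by (d) in the annealed setting and trivially in the quenched setting. Thus $S[\tilde h]-S[h]\ge\lambda(j[\tilde h]-j[h])$.

For the approximation, first replace $h$ by $(1-\delta)h$. The density is now at least $\delta$, and the action has not increased, by convexity. Next multiply by $\chi_R$. For large $R$, condition (b) shows that the density stays bounded below and the action changes by $O(R^{-2})$. Finally, shift slightly forward in time and mollify. By Jensen's inequality, this does not increase the action. Since $h$ is continuous, the total change in $j[h]$ can be made arbitrarily small. \qed

\section{From the curve to the flow}
\label{app:root}

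Here we prove Lemma~\ref{flow}.

\emph{Continuity.} Away from the source times, the zeros of $F$ depend continuously on $(x,t)$. By mirror symmetry, a simple zero on an oval stays on it. A zero can therefore enter $\Sigma_+$ only from a multiple zero on an oval. A multiple zero among three ordered zeros is the middle one. Hence $p(x,t)$ is continuous.

\emph{The Burgers equation.} By (C2) and (C3), the form $\xi\,df$ is regular at $p_\infty$ and $p_1$. Define
\begin{equation}
\label{Psi}
\Psi(p;x,t)=(f-\ii\pi)x-\tfrac12(t-1)(f^2+\pi^2)-\int_{p_\infty}^p\xi\,df,\qquad
h(x,t)=-\frac1\pi\im\Psi(p(x,t);x,t).
\end{equation}
The period of $\xi\,df$ around $\Sigma_+$ is its integral over $O_1$, which is real. So $h$ is single-valued.

Since $d_p\Psi=-F\,df$, the point $p=p(x,t)$ is critical for $\Psi$. Let $p'=p(x',t')$, with $(x',t')$ at a small distance $d$ from $(x,t)$. In a local coordinate, analyticity gives
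\[
|\Psi(p';x,t)-\Psi(p;x,t)|\le C|p'-p|\,|\partial_p\Psi(p';x,t)|.
\]
The last factor is $O(d)$, because $\partial_p\Psi(p';x',t')=0$. So the right side is $o(d)$. It follows that $\Psi(p(x,t);x,t)$ is locally a $C^1$ function, with gradient $\big(f-\ii\pi,-\frac12(f^2+\pi^2)\big)$. This proves (a), together with $\partial_xh=1-q$ and $\partial_th=qv$.

\emph{Large distances.} Take a local coordinate $\delta$ at $p_\infty$, with $\xi=c/\delta+O(1)$. Equation \eqref{F} reads
\[
(x-\ii\pi t)\,\delta=c+O(\delta)+O(t\delta^3).
\]
For large $r$, Rouch\'e's theorem gives a simple root $\delta\sim c/(x-\ii\pi t)$, continuous in $(x,t)$. In the annealed setting, it lies in $\Sigma_+$ because $p_\infty$ does. In the quenched setting, take $\delta=\theta-\ii\ell$, so that $c=-2\pi$. The root lies in $\Sigma_+$ when $x=0$. It cannot cross the upper edge while $t>0$, because $\im F=\pi t$ there. In both settings, this root is therefore $p(x,t)$. Thus $f-\ii\pi=O(r^{-2})$ and $h=O(r^{-1})$.

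\emph{The quenched initial condition.} At $t=0$, the function $F=\xi-f-x$ is elliptic of order two. It is real on $O_1$ and on the upper edge, with one simple pole on each. So it has one simple zero on each and none between them. For small $t>0$, only one zero is near $O_1$, and $p(x,t)$ tends to the zero on the upper edge as $t\to0$. Hence $q(x,0)=1$. Then $h(x,0)$ is constant, and it equals zero by its decay at infinity. We extend $h$ by zero to $t<0$.

\emph{The sources.} Suppose that $|f(x,t)|$ is large, so that $p(x,t)$ is near a pole of $f$. By the involution $Y\mapsto-Y$ in the annealed setting, it suffices to treat $p_1$. There $\xi$ is a real power series in $1/f$ that starts at order $f^{-2}$.

If $f$ is not real, the imaginary part of \eqref{F} gives $t-1=-\im\xi/\im f=O(|f|^{-3})$. If $f$ is the middle real root, another root of the same sign lies at least as far from zero. Rolle's theorem then gives $t-1=-d\xi/df$ at an intermediate point, and this is again $O(|f|^{-3})$. In both cases, \eqref{F} gives $x=O(|f|^{-2})$. This completes the proof of (b).

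\emph{The jump.} Let $-a$ be the minimum of $\xi$ on $O_1$. For $x\ne0$ and $t\to1$, one zero of $F$ tends to $p_1$ along $O_1$, with $f\sim x/(t-1)$. The others converge to the zeros of $\xi-x$.

If $x\notin[-a,0]$, none of the latter lies on $O_1$. The escaping zero is then not selected, and $p(x,t)$ is continuous across $t=1$. If $-a<x<0$, there are two solutions $f_-<f_+$ of $\xi=x$ on $O_1$. The escaping root tends to $+\infty$ as $t\uparrow1$ and to $-\infty$ as $t\downarrow1$. The middle root therefore satisfies
\[
f(x,1^-)-f(x,1^+)=f_+-f_-=:2\gamma(x)>0.
\]
By Fubini's theorem, $2\int\gamma\,dx=-\int_{O_1}\xi\,df$. On both sides of the segment $-a<x<0$, Eq.~\eqref{Psi} gives
\[
h=x+\frac1\pi\im\int_{p_\infty}^{O_1}\xi\,df.
\]

The two traces of $h$ at $t=1$ thus agree for almost every $x$. By (b), $h$ is locally Lipschitz away from the points $(0,t_*)$, and H\"older continuous in $x$ near them, uniformly in $t$. The involution treats $t=0$ in the annealed setting. Hence $h$ is continuous, and $\nabla h\in L^2_{\rm loc}$ because $f\in L^4_{\rm loc}$. This proves admissibility, (c) and \eqref{periods}.

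Finally, in the annealed setting, the involution gives $f(-x,1-t)=f(x,t)$. Then $h(x,t)+h(-x,1-t)$ is constant, and it vanishes at infinity. This is (d). \qed

\section{The Stieltjes transform}
\label{app:G}

\subsection{Identities}

We consider \eqref{SDE} with an additional drift $u_i(t)$ acting on particle $i$. Write $\eta=\im z$, let a prime denote $\partial_z$, and set
\[
L=\frac1T\sum_i\log(x_i-z),\qquad U=\frac1T\sum_i\frac{u_i}{x_i-z},\qquad\|u\|^2=\frac1T\sum_iu_i^2.
\]
Then $G=-L'$. It\^o's formula, after symmetrization of the double sum, gives
\begin{equation}
\label{Ito}
dL=(U-\mathcal R)\,dt+dM,\qquad
\mathcal R=\frac{G^2+\pi^2}2+\epsilon zG+\Big(\frac1\beta-\frac12\Big)\frac{G'}T.
\end{equation}
The martingale $M$ has quadratic variation at rate $2\im G/(\beta T^2\eta)$. The rate for $M'$ is at most $\eta^{-2}$ times this. We shall use the elementary bounds
\begin{equation}
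\label{elem}
|G'|\le\frac{\im G}\eta,\quad|G''|\le\frac{2\im G}{\eta^2},\quad
|U|^2\le\|u\|^2\frac{\im G}\eta,\quad|U'|^2\le\|u\|^2\frac{\im G}{\eta^3}.
\end{equation}
The first shows that the values of $|G|$ on a compact set are comparable to each other.

Let $H^2$ be the Hardy space of the upper half-plane, with $\|V\|_{H^2}^2=\sup_\eta\int|V(x+\ii\eta)|^2dx$. We have
\begin{equation}
\label{Clark}
\int\frac{(\im U)^2}{\pi\im G}(x+\ii\eta)\,dx\le\|u\|^2,\qquad
\Big\|\frac U{G+\ii\pi}\Big\|_{H^2}\le\|u\|.
\end{equation}
The first bound is the Cauchy--Schwarz inequality for the Poisson kernel $P_\eta(x)=\eta/[\pi(x^2+\eta^2)]$. The second is a finite case of Clark's isometry \cite{Clark72}, and can be checked as follows. The rational function $U/(G+\ii\pi)$ is $O(1/z)$ and has no pole in the closed upper half-plane. On the real line, its squared modulus is $-\pi^{-1}\im[U^2/(G+\ii\pi)]$. For distinct $x_i$, the function in brackets has residue $-u_i^2/T$ at $x_i$, so contour integration gives the value $\|u\|^2$. Coinciding points follow by a limit.

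The current is recovered from $j^T_\eta=\pi^{-1}\im[L(\ii\eta,1)-L(\ii\eta,0)]$. Indeed,
\[
\Big|\mathbf 1_{x>0}-\frac12-\frac2\pi\arctan\frac x\eta+\frac1\pi\arctan\frac x{2\eta}\Big|\le\frac{C\eta^2}{x^2+\eta^2},
\]
and summing over the particles gives
\begin{equation}
\label{current}
|J/T-2j^T_\eta+j^T_{2\eta}|\le C\eta\,\im[G(\ii\eta,0)+G(\ii\eta,1)].
\end{equation}

Finally, suppose that a function $-b+\ii\pi q$ on the line equals $\ii\pi+W$, where $W\in H^2$ is bounded. Then $\int(W^3+3\ii\pi W^2)\,dx=0$. The imaginary part of this equation is
\begin{equation}
\label{cubic}
\int qb^2\,dx=\frac{\pi^2}3\int(q-1)^2(q+2)\,dx.
\end{equation}

\subsection{The gas without additional drift}

The next lemma uses the loop equation with high moments, an idea of Bourgade, Mody and Pain \cite{BMP22}.

\begin{lemma}
\label{equil}
At equilibrium, $G(z)\to\ii\pi$ in probability for each $z$. For $T\ge T_0(z)$ and all $p\ge4$,
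\begin{equation}
\label{moments}
\langle|G(z)|^p\rangle^{1/p}\le1+\pi+\frac{\sqrt{2p/\beta}}{T\eta}.
\end{equation}
\end{lemma}

\begin{proof}
Integration by parts in \eqref{Gibbs} gives, for bounded $C^1$ functions $\varphi$ with bounded gradient,
\[
\langle\mathcal R\varphi\rangle=\frac1{\beta T^2}\Big\langle\sum_i\frac{\partial_i\varphi}{x_i-z}\Big\rangle.
\]
We also have $\sum_i|\partial_iG|/|x_i-z|\le|G|/\eta^2$. Choose $\varphi=|G|^{p-4}\bar G^2$, and let $X$ be the left side of \eqref{moments}. Once $\epsilon|z|+|\beta^{-1}-\frac12|/(T\eta)\le\frac12$, H\"older's inequality yields
\[
X^2\le\pi^2+\frac{2p}{\beta T^2\eta^2}+X.
\]
This proves \eqref{moments}. The choice $\varphi=\bar G^2+\pi^2$ now gives $\langle|G^2+\pi^2|^2\rangle\to0$. Since $|G+\ii\pi|\ge\pi$, the convergence follows.
\end{proof}

We propagate this convergence along characteristics, as in Ref.~\cite{HL19}.

\begin{lemma}
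\label{LLN}
Let $u=0$, and suppose that $G(z,t_0)\to\ii\pi$ in probability for each $z$. Then $G(z,t)\to\ii\pi$ and $L(z,t)-L(z,t_0)\to0$ in probability, locally uniformly in $z$ and $t\ge t_0$.
\end{lemma}

\begin{proof}
Fix $z$ and $\tau>t_0$. Put $z_t=z+\ii\pi(\tau-t)$ and $W_t=G(z_t,t)-\ii\pi$. As long as $|W_t|\le1$, Eqs.~\eqref{Ito} and \eqref{elem} give
\[
dW_t=\big[W_tG'+O(\epsilon+1/T)\big]dt-dM',
\]
where $G'$ is bounded and the martingale has quadratic variation $O(T^{-2})$. The inequalities of Doob and Gronwall show that $\sup_{t\le\tau}|W_t|\to0$ in probability.

From any subsequence, extract one along which this holds almost surely for a countable dense set of $z$. By \eqref{elem}, the functions $G(\cdot,t)$, $t\le\tau$, then form a normal family. Each limit equals $\ii\pi$ on a half-plane, hence everywhere. This proves the first claim. The second follows from \eqref{Ito} at $z=\ii$ and from $L'=-G$.
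\end{proof}

Now let $x$ be driven by $u$, and let $y$ solve \eqref{SDE} with the same noise and the same state at time $t_0$. The drift in \eqref{SDE} is minus the gradient of a convex function on ordered configurations. Hence
\begin{equation}
\label{contract}
\|x(t)-y(t)\|\le\int_{t_0}^t\|u\|\,dt'.
\end{equation}
Along the segment $x^\vartheta=y+\vartheta(x-y)$, $0\le\vartheta\le1$, the derivative $\partial_\vartheta L$ is the function $U$ built from the vector $x-y$. So \eqref{elem} and \eqref{Clark} give
\begin{equation}
\label{interp}
|G^\vartheta|^{1/2}\le|G^y|^{1/2}+\frac{\|x-y\|}{2\eta^{3/2}},\qquad
L^x-L^y=\int_0^1(G^\vartheta+\ii\pi)V^\vartheta\,d\vartheta,\quad\|V^\vartheta\|_{H^2}\le\|x-y\|.
\end{equation}

\subsection{Limits of trajectories}

We shall pass to the limit along individual trajectories, chosen by the following \emph{selection rule}. Suppose that we have events with probabilities bounded away from zero, countably many tight sequences of random variables, and countably many sequences tending to zero in probability. For each large $T$, we can then choose one sample in the event so that the tight sequences are bounded and the others tend to zero. This follows from a union bound with summable error probabilities.

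Let $I=[t_0,\infty)$ with $t_0\le0$, or let $I=\R$ and $t_0=0$. Call a sequence of samples on $I\cap[-T,T]$ \emph{good} if
\begin{itemize}
\item $\int\|u\|^2dt$ and $G(\ii,t_0)$ are bounded, and $G(\ii,\cdot)$ is bounded in $L^4_{\rm loc}$;
\item $M(z,t)-M(z,t_0)\to0$ locally uniformly in $t$, for $z$ in a countable dense set.
\end{itemize}
For $I=[t_0,\infty)$, call it \emph{coupled} if it also comes with paths $y$, with $y(t_0)=x(t_0)$, that satisfy \eqref{contract} and the two limits in Lemma~\ref{LLN}.

\begin{lemma}
\label{limit}
Along a subsequence of a good sequence, $L(z,t)-L(\ii,t_0)+\ii\pi(z-\ii)$ converges locally uniformly to a function $\Lambda$, and $U/(G+\ii\pi)$ converges weakly in $L^2(I;H^2)$. Denote the limits of $G$ and $U$ by the same letters. Then
\begin{equation}
\label{lim-eq}
\partial_z\Lambda=\ii\pi-G,\qquad\partial_t\Lambda=U-\tfrac12(G^2+\pi^2).
\end{equation}
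On the line $z=x+\ii\eta$, write $\im\Lambda=\pi h_\eta$, $G=-b_\eta+\ii\pi q_\eta$ and $\im U=\pi n_\eta$. Then $h_\eta$ is continuous and locally in $W^{1,2}$, and
\begin{equation}
\label{fields}
1-\partial_xh_\eta=q_\eta\ge0,\qquad m_\eta:=\partial_th_\eta=q_\eta b_\eta+n_\eta,\qquad
\iint\frac{n_\eta^2}{q_\eta}\le\liminf\int\|u\|^2dt.
\end{equation}

If the sequence is coupled, then for each $\eta>0$ the function $\Lambda(\cdot+\ii\eta,t)$ and its $z$-derivatives are bounded in $H^2$ and in the supremum norm, locally uniformly in $t$. In this case, $h_\eta\in W^{1,2}(\R\times(t_0,\tau))$ for every $\tau$, $h_\eta(\cdot,t_0)=0$, and $b_\eta=-\pi|\partial_x|h_\eta$.
\end{lemma}

\begin{proof}
By \eqref{elem}, the drift in \eqref{Ito} is bounded in $L^{3/2}_{\rm loc}(dt)$. The Arzel\`a--Ascoli theorem gives locally uniform convergence in $t$, along a subsequence, for each $z$ in the dense set. The difference quotient of $L$ between two nearby points $z,z'$ equals $-G(z)[1+O(|z-z'|/\eta)]$. Hence $G$ is locally bounded in $(z,t)$. The convergence is therefore locally uniform in $(z,t)$, and it extends to $z$-derivatives.

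The second bound in \eqref{Clark} gives the weak limit, and \eqref{Ito} gives \eqref{lim-eq}. The first bound in \eqref{Clark} implies $\iint(2\varphi n_\eta-\varphi^2q_\eta)\le\int\|u\|^2dt$ at finite $T$, for every continuous $\varphi$ with compact support. Pass to the limit and take the supremum over $\varphi$ to obtain \eqref{fields}.

For a coupled sequence, $\Lambda=\lim(L^x-L^y)$. By \eqref{interp}, $\limsup|G^\vartheta|$ on any compact subset of $\im z\ge\eta$ is bounded by a constant independent of that subset. The second part of \eqref{interp} then bounds $\int_{-R}^R|\Lambda(x+\ii\eta',t)|^2dx$ uniformly in $R$, in $\eta'\ge\eta$ and in bounded $t$. Since $\eta$ is arbitrary, Cauchy's formula gives the bounds on derivatives and suprema. In particular, $q_\eta$ is bounded, so \eqref{fields} shows that $m_\eta$ is square integrable on finite time intervals. Finally, $h_{\eta+\eta'}=P_{\eta'}*h_\eta$, and the Cauchy--Riemann equations give $b_\eta=\pi\partial_\eta h_\eta=-\pi|\partial_x|h_\eta$.
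\end{proof}

\section{The large deviation bounds}
\label{app:LD}

Here we prove Proposition~\ref{bounds}. In the annealed setting, we extend the stationary process to negative times.

\subsection{Conditioning}

Write $\PP(|J|\ge jT)=e^{-\beta T^2\kappa_T}$. We may assume that $\kappa_T<\infty$. Let $\QQ$ be the law conditioned on this event. Its relative entropy with respect to $\PP$ is $\beta T^2\kappa_T$.

We use Girsanov's theorem in its finite entropy form \cite{Follmer85,Leonard12}. Under a law of finite relative entropy, a Brownian motion acquires an adapted drift, and half of the expected time integral of its square is at most the entropy. Thus, under $\QQ$, the particles obey \eqref{SDE} with an additional drift $u$ such that
\begin{equation}
\label{entropy}
\frac14\,\EE_\QQ\int\|u\|^2dt\le\kappa_T.
\end{equation}
We apply this on $[0,T]$ in the quenched setting and on $[-T,T]$ in the annealed setting.

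In the annealed setting, the process is reversible. Following F\"ollmer \cite{Follmer85}, we also apply the theorem to the reversed path, which gives a backward drift $u^-$ that satisfies \eqref{entropy}. Furthermore, $d\QQ/d\PP\le e^{\beta T^2\kappa_T}$. So \eqref{moments} with $p=\beta T^2(1+\kappa_T)$ gives, for all $t$ and $j$ and for $T\ge T_0(z)$,
\begin{equation}
\label{Q-moment}
\big(\EE_\QQ|G(z,t)|^4\big)^{1/4}\le e\Big(1+\pi+\frac{\sqrt{2(1+\kappa_T)}}\eta\Big).
\end{equation}

\subsection{Upper bound}

Take a subsequence along which $\kappa_T$ has a finite limit, and let $\kappa$ exceed this limit. We must show that $\Phi(j)\le\kappa$. We first select samples with $|J|\ge jT$ whose limit satisfies
\begin{equation}
\label{S-bound}
S[h_\eta]\le\kappa\qquad\text{for every }\eta>0.
\end{equation}

\emph{Annealed setting.} By Markov's inequality, the event $\frac18\int(\|u\|^2+\|u^-\|^2)\,dt\le\kappa$ has $\QQ$-probability bounded away from zero. By \eqref{Q-moment}, $G(\ii,0)$ and the local $L^4$ norms of $G(\ii,\cdot)$ are tight. The same bound shows that the increments of the forward and backward martingales tend to zero on bounded time intervals. We can thus select samples in the event that are good in both time directions.

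Lemma~\ref{limit} gives \eqref{lim-eq} and also $-\partial_t\Lambda=U^--\frac12(G^2+\pi^2)$. Adding the two time equations, we get
\[
G-\ii\pi=\frac{U+U^-}{G+\ii\pi}\in L^2(\R;H^2).
\]
Hence \eqref{cubic} applies on the line $\im z=\eta$ for almost every $t$. Since $n_\eta=m_\eta-q_\eta b_\eta$ and $n^-_\eta=-m_\eta-q_\eta b_\eta$,
\[
S[h_\eta]=\frac14\iint\Big(\frac{m_\eta^2}{q_\eta}+q_\eta b_\eta^2\Big)=\frac18\iint\frac{n_\eta^2+(n_\eta^-)^2}{q_\eta}\le\kappa.
\]

\emph{Quenched setting.} Let $y$ solve \eqref{SDE} from $x(0)$, with the Brownian motion that drives $x$ under $\QQ$. It has the unconditioned law, so Lemma~\ref{LLN} applies to it. By \eqref{contract} and \eqref{interp}, the suprema of $|G^x|$ on compact sets are tight, and hence the increments of $M$ tend to zero. We select a good coupled sequence with $\frac14\int\|u\|^2dt\le\kappa$. Lemma~\ref{limit} and \eqref{cubic} give
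\begin{equation}
\label{square}
\frac14\int_{t_0}^\tau\!\!\int\frac{(m_\eta-q_\eta b_\eta)^2}{q_\eta}
=\int_{t_0}^\tau\!\!\int\mathcal L(q_\eta,m_\eta)+\frac\pi4\int h_\eta|\partial_x|h_\eta\,dx\,\Big|_{t=\tau}.
\end{equation}
The last term is nonnegative. Extending $h_\eta$ by zero to $t<0$ and letting $\tau\to\infty$, we obtain \eqref{S-bound}.

\emph{Absence of atoms.} To use \eqref{current}, we need $\eta\im G(\ii\eta,t_1)\to0$ as $\eta\to0$, for $t_1=0,1$. By the Herglotz representation, this quantity tends to the mass $a_0$ of an atom at the origin, and $q_\eta(\cdot,t_1)\ge a_0P_\eta$. Suppose that $a_0>0$. For $d\ge2\eta$, put
\[
Z(t)^2=\int(1-|x|/d)_+^2\,q_\eta(x,t)\,dx.
\]
Then $Z(t_1)^2\ge a_0/8$. The continuity equation, the Cauchy--Schwarz inequality and \eqref{S-bound} give
\[
|Z(t_1+\tau)-Z(t_1)|\le2\sqrt{\kappa\tau}/d.
\]
Take $d=C_0\sqrt\tau$, with $C_0$ large. At time $t_1+\tau$, the interval $[-d,d]$ then contains a mass of at least $a_0/32$. By H\"older's inequality, $\int_{-d}^dq_\eta^3\,dx\ge c/\tau$ for $(2\eta/C_0)^2\le\tau\le1$. Since $q^3\le C(1+\mathcal L)$, we get $S[h_\eta]\ge c'\log(1/\eta)-C$. This contradicts \eqref{S-bound}.

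\emph{Conclusion.} By \eqref{current}, $J/T$ is bounded along the selected samples. Let $j_\infty$ be a limit point, so that $|j_\infty|\ge j$. Since $j^T_\eta\to j[h_\eta]$, Eq.~\eqref{current} gives
\[
|j[h_\eta]-j_\infty|\le\tfrac12|j[h_{2\eta}]-j_\infty|+o(1)\qquad(\eta\to0).
\]
Thus $j[h_\eta]\to j_\infty$ along $\eta=2^{-n}$. Each $h_\eta$ is admissible, and $\Phi$ is continuous. Therefore $\Phi(j)\le\Phi(j_\infty)\le\kappa$, which proves (i).

\subsection{Lower bound}

Let $h$ be regular, with support in $t>t_0$. We take $t_0=0$ in the quenched setting and $t_0\le0$ in the annealed setting. Put
\[
v=m/q,\qquad b=-\pi|\partial_x|h,\qquad u=v-b.
\]
The field $u$ is smooth, vanishes outside a bounded time interval, and obeys $|u|+|\partial_xu|\le C/(1+x^2)$. The calculation \eqref{square}, applied to $h$, gives $\frac14\iint qu^2=S[h]$.

Now let $\QQ$ be the law of the gas with the additional drift $u_i=u(x_i,t)$, and with unchanged law at time $t_0$. We claim that, in $\QQ$-probability,
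\begin{equation}
\label{claim}
J/T\to j[h],\qquad\frac14\int\|u\|^2dt\to S[h].
\end{equation}
Couple $x$ with the undriven process $y$. Lemma~\ref{LLN} applies to $y$, by \eqref{flat} or by Lemma~\ref{equil}. Equation~\eqref{interp} gives
\[
\|u\|\le C|G^x(\ii,t)|^{1/2}\le C\big(|G^y(\ii,t)|^{1/2}+\|x-y\|\big).
\]
With \eqref{contract} and Gronwall's inequality, this bounds $\|u\|$ by a constant, with probability tending to one. If \eqref{claim} failed, we could therefore select a good coupled sequence along which one of the two errors stays bounded away from zero. So it suffices to identify the limit in Lemma~\ref{limit}.

Let $\nu_t$ be the vague limit of $T^{-1}\sum_i\delta_{x_i(t)}$, which is determined by the limit $G$. Since $G$ stays bounded as $\eta\to\infty$, we have $q_\eta=P_\eta*\nu_t$. The bound on $G(\ii,t)$ extends the convergence to continuous test functions that are $o(x^{-2})$. Thus $n_\eta=P_\eta*(u\nu_t)$ and $\|u\|^2\to\int u^2d\nu_t$. Put $e_\eta=n_\eta-uq_\eta$. The Cauchy--Schwarz inequality and the decay of $u$ give
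\begin{equation}
\label{comm}
\int\frac{e_\eta^2}{q_\eta}\,dx\le\frac\eta\pi\iint\frac{[u(x,t)-u(x',t)]^2}{(x-x')^2}\,dx\,\nu_t(dx')
\le C\eta\int\frac{\nu_t(dx')}{1+x'^2}\le C\eta.
\end{equation}

We compare $h_\eta$ with $h$ by the modulated energy method \cite{Duerinckx16,Serfaty20}. By \eqref{fields}, $\psi=h_\eta-h$ vanishes at $t_0$ and satisfies
\[
\partial_t\psi=-\pi q_\eta|\partial_x|\psi-v\,\partial_x\psi+e_\eta.
\]
Let $\mathcal E=\int\psi|\partial_x|\psi\,dx$. This is the Dirichlet integral of the harmonic extension of $\psi$ to the half-plane $\{(x,y):y>0\}$. Integration by parts in that half-plane gives
\[
\Big|\int v\,\partial_x\psi\,|\partial_x|\psi\,dx\Big|
=\frac12\Big|\iint\partial_xv\,\big[(\partial_y\psi)^2-(\partial_x\psi)^2\big]\Big|\le C\mathcal E.
\]
Completing the square in $|\partial_x|\psi$, we obtain
\[
\frac12\frac{d\mathcal E}{dt}\le C\mathcal E+\frac1{4\pi}\int\frac{e_\eta^2}{q_\eta}\,dx.
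\]
By \eqref{comm}, $\mathcal E=O(\eta)$ on bounded time intervals. Letting $\eta\to0$ shows that $\nu_t=q\,dx$. The functions $h_\eta$ and $P_\eta*h$ then have the same $x$-derivative and are both square integrable, so they coincide. Now \eqref{current} gives $J/T\to j[h]$, and $\int\|u\|^2dt\to\iint qu^2$. This proves \eqref{claim}.

By Girsanov's formula, $\log(d\QQ/d\PP)$ is the sum of $\frac14\beta T^2\int\|u\|^2dt$ and a $\QQ$-martingale with quadratic variation $\frac12\beta T^2\int\|u\|^2dt$. By \eqref{claim}, the martingale is $O(T)$ in probability. Hence there is an event of $\QQ$-probability tending to one on which $|J/T-j[h]|<\delta$ and $d\PP/d\QQ\ge e^{-\beta T^2(S[h]+o(1))}$. This proves (ii).

\subsection{Tail bound}

We return to the conditioned law $\QQ$, now with arbitrary $j>0$.

In the annealed setting, fix $\eta\ge1$, and let $X$ be the right side of \eqref{Q-moment}. Taking expectations in \eqref{current}, and using \eqref{Ito}, \eqref{elem} and \eqref{entropy}, we find for $T\ge T_0(\eta)$
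\[
j\le\EE_\QQ|J|/T\le C\big(\eta X+X^2+\sqrt{\kappa_TX}\big)\le C_\eta(1+\kappa_T)^{3/4}+C\kappa_T/\eta^2.
\]
The constant $C$ does not depend on $\eta$ or $j$. Choosing $\eta$ large gives $\kappa_T\ge\Gamma j-C_\Gamma$.

In the quenched setting, fix $R\ge1$ and use the coupled process $y$. A particle that ends on different sides of the origin in the two processes has either $|y_i(1)|\le R$ or $|x_i(1)-y_i(1)|\ge R$. Therefore
\[
\frac{|J^x-J^y|}T\le2R\im G^y(\ii R,1)+\frac{\|x(1)-y(1)\|^2}{R^2}.
\]
The law of $y$ does not depend on $j$. By Lemma~\ref{LLN} and \eqref{current}, with probability tending to one, $|J^y|\le T$ and the first term on the right is at most $7R$. By \eqref{contract} and \eqref{entropy}, $\|x(1)-y(1)\|^2\le8\kappa_T$ with probability at least $\frac12$. Hence
\[
j\le1+7R+8\kappa_T/R^2\qquad\text{for }T\ge T_0(R).
\]
Choosing $R^2\ge8\Gamma$ proves (iii). \qed

\end{document}
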